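# Solving Minimum-Cost Flow Problems with a Near-Linear Number of Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized form of the successive approximation method for minimum-cost flow. On a network with $n$ vertices, $m$ edges, and arbitrary real costs and capacities, it takes $O(n\log(2+m/n))$ stages in expectation. A stage consists of $O(\log m)$ maximum flow computations and one minimum-cost flow problem with integer costs of size $O(n^4)$. Any algorithm that examines the costs only through polynomially many linear comparisons per stage needs $\Omega(n/\log n)$ stages.

For real costs and integer capacities at most $U$, we obtain $\tilde O(n\log U)$ randomized parallel time with polynomial work. The previous bound for simple graphs was $\tilde O(m)$, even with unit capacities. For arbitrary real capacities and zero lower bounds, $\tilde O(n\log(2/\eta))$ randomized parallel time suffices to find a flow that is exactly optimal after the bounds of at most $n-1$ edges are shifted, each by at most an $\eta$ fraction of its capacity.

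## 1 Introduction

The minimum-cost flow problem asks for a cheapest flow that respects given bounds on the edges of a network. Goldberg and Tarjan [9] solve it by repeatedly halving the amount $\epsilon$ by which the complementary slackness conditions may fail. With integer costs of absolute value at most $C$, this takes $O(\log(nC))$ refinements. They also give parallel implementations, and they ask for a fast algorithm whose running time does not depend on the sizes of the numbers.

The refinements are performed one after another, so their number limits any parallel implementation of the method. The known way to remove the dependence on $C$ comes from Tardos [22]: after $O(\log n)$ refinements, the flow on one more edge is known for good. This gives a bound of $O(m\log n)$ refinements [10]; see also [20]. Since a dual solution has only $n$ variables, it is natural to ask whether about $n$ refinements are enough. We show that they are.

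Table 1 lists parallel time bounds that are attainable with polynomial work. When $C$ or $U$ appears in a bound, the costs or the capacities, respectively, are integers of at most that absolute value. We take $C,U\ge2$, and $\tilde O$ hides factors polylogarithmic in $n+m$. Algorithms 1, 3, and 4 are sequences of shortest path computations, each of which takes polylogarithmic parallel time; see [12, 13] for recent accounts.

| # | Discoverer | Costs | Capacities | Parallel time | Reference |
|---|---|---|---|---|---|
| 1 | Edmonds and Karp | real | integer | $\tilde O(m\log U)$ | [6] |
| 2 | Goldberg and Tarjan | integer | real | $\tilde O(n^2\log C)$ | [9] |
| 3 | Galil and Tardos | real | real | $\tilde O(n^2)$ | [8] |
| 4 | Orlin | real | real | $\tilde O(m)$ | [18] |
| 5 | Orlin and Stein | integer | integer | $(\log(mCU))^{O(1)}$ | [19] |
| 6 | This paper | real | integer | $\tilde O(n\log U)$ | Theorem 7.2 |
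| 7 | This paper | real | real, to relative accuracy $\eta$ | $\tilde O(n\log(2/\eta))$ | Theorem 7.3 |

*Table 1: Parallel algorithms for minimum-cost flow on simple graphs. Algorithms 5–7 are randomized. Algorithm 7 assumes zero lower bounds.*

For real costs and polynomially bounded integer capacities, algorithm 6 reduces the parallel time on dense networks from quadratic to nearly linear in $n$. To our knowledge, a bound of $\tilde O(n)$ for real costs was previously known only when $\tilde O(n)$ of the edges are capacitated. A second implementation uses less work. It solves the assignment problem with real costs in $n^{3/2+o(1)}$ time and $n^{3+o(1)}$ work. On dense graphs, the tradeoff of Karczmarz, Nadara, and Sokołowski [12] gives $\tilde O(n^{2-1/17})$ time with $\tilde O(n^3)$ work.

Our algorithm guesses the optimal prices from a random spanning forest of the edges whose flow is still unknown. It measures the error of the guess with maximum flow computations and starts refining at that error, skipping all coarser scales. We show that this determines the flow on every edge whose optimal reduced cost is at least as large in absolute value as that of every forest edge. A potential function then shows that about $n\log(2+m/n)$ guesses suffice.

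Several ingredients are known. Fixing edges from an approximate solution is due to Tardos [22] and is adapted to $\epsilon$-optimality in [10]. Random sampling is used in a similar spirit by Clarkson [4] and by Karger, Klein, and Tarjan [14]. Section 7 uses capacity scaling [6] and a forced version of Orlin's contraction [18]. The lower bound applies an argument of Mulmuley [16] to networks of a kind introduced by Zadeh [23]. What is new is the use of random forests to choose the prices, the resulting bound on the number of stages, and its consequences.

We do not obtain an exact $\tilde O(n)$-time parallel algorithm when both the costs and the capacities are arbitrary. Section 9 describes what is missing.

## 2 Definitions and Notation

A *network* is a directed multigraph $G=(V,E)$ without loops, with $n\ge2$ vertices and $m\ge n-1$ edges. Each edge $e$ has real bounds $l(e)\le u(e)$ and a real cost $c(e)$. A *circulation* is a function $f:E\to\mathbb R$ such that $l\le f\le u$ and inflow equals outflow at every vertex. It is *optimal* if it minimizes $\sum_e c(e)f(e)$. We assume that a circulation exists, which one maximum flow computation can check.

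An edge $e=(v,w)$ has two *arcs*. The forward arc goes from $v$ to $w$ and has cost $c(e)$. The backward arc goes from $w$ to $v$ and has cost $-c(e)$. The *residual graph* $G_f$ contains the forward arc if $f(e)<u(e)$ and the backward arc if $f(e)>l(e)$. The two arcs of an edge count as a cycle of length two.

Given a *price function* $p:V\to\mathbb R$, the *reduced cost* of an arc $a$ from $v$ to $w$ is
$$c_p(a)=c(a)-p(v)+p(w).$$
For an edge $e$, we write $c_p(e)$ for the reduced cost of its forward arc. The cost of a cycle equals the sum of its reduced costs.

An edge is *live* if $l(e)<u(e)$. To *fix* an edge at a value is to set both of its bounds to that value. Only live edges have residual arcs.

We use the standard decomposition of flows [7]. If $f$ and $f'$ are circulations, then $f'-f$ is a positive combination of simple cycles that traverse $e$ forward only if $f'(e)>f(e)$, and backward only if $f'(e)<f(e)$. Each such cycle lies in $G_f$, and its reversal lies in $G_{f'}$.

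Our parallel model is a randomized PRAM with unit-cost arithmetic and comparisons on real numbers. *Work* is the total number of operations.

## 3 Approximate Optimality and Forest Prices

In this section we compare an approximate solution with an optimal one, and we bound the error of prices obtained from a spanning forest.

As in [9], a circulation $f$ is *$\epsilon$-optimal with respect to $p$* if $c_p(a)\ge-\epsilon$ for every arc $a$ of $G_f$. The following form of complementary slackness is classical [7].

**Theorem 3.1** *There is a price function $p^*$ with respect to which every optimal circulation is $0$-optimal. Conversely, a circulation that is $0$-optimal with respect to some price function is optimal.*

We call such a $p^*$ an *optimal price function*. Part (a) of the next lemma is essentially the fixing lemma of [22, 10].

**Lemma 3.2** *Let $f$ be $\epsilon$-optimal with respect to $p$. Let $f^*$ be an optimal circulation and $p^*$ an optimal price function.*

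*(a) If $f^*(e)\ne f(e)$, then an arc of $e$ lies on a simple cycle of $G_f$ all of whose arcs $a$ satisfy $-\epsilon\le c_p(a)\le(n-1)\epsilon$.*

*(b) Every arc $a$ of $G_f$ satisfies $c_{p^*}(a)\ge-n\epsilon$.*

*Proof:* Decompose $f^*-f$ into cycles, and let $Z$ be one of them. Its reversal lies in $G_{f^*}$, so $c_{p^*}(a)\le0$ for every arc $a$ of $Z$. Since $Z$ lies in $G_f$, we also have $c_p(a)\ge-\epsilon$ on $Z$. Hence
$$-n\epsilon\le c(Z)\le0.$$
For an arc $a$ of $Z$, the upper bound gives $c_p(a)\le(n-1)\epsilon$. This proves (a). The lower bound gives $c_{p^*}(a)\ge c(Z)\ge-n\epsilon$.

Now let $a$ be any arc of $G_f$. If $a$ is in $G_{f^*}$, then $c_{p^*}(a)\ge0$. Otherwise $f^*$ sends more flow than $f$ in the direction of $a$, so $a$ lies on one of the cycles. This proves (b). ∎

We measure the quality of a price function $q$ by
$$\epsilon(q)=\min\{\epsilon\ge0:\text{ some circulation is $\epsilon$-optimal with respect to }q\}.$$

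**Lemma 3.3** *The value $\epsilon(q)$, together with a circulation that attains it, can be found by sorting and $O(\log m)$ maximum flow computations.*

*Proof:* A circulation is $\epsilon$-optimal with respect to $q$ exactly when it equals $l$ on the edges with $c_q(e)>\epsilon$ and equals $u$ on the edges with $c_q(e)<-\epsilon$. One maximum flow computation finds such a circulation or shows that none exists. The conditions weaken as $\epsilon$ grows, and they change only at the values $|c_q(e)|$. We use binary search over these values and zero. ∎

Let $T$ be a spanning forest of the live edges, that is, a maximal set of live edges containing no undirected cycle. A price function $q$ with $c_q(e)=0$ for all $e\in T$ is a *forest price function* for $T$. We obtain one by summing costs along paths from the roots of $T$.

**Lemma 3.4** *Let $q$ be a forest price function for a nonempty spanning forest $T$ of the live edges. Let $p^*$ be an optimal price function, and let $\sigma=\max_{e\in T}|c_{p^*}(e)|$. Then $\epsilon(q)\le(n-1)\sigma$.*

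*Proof:* Across an edge of $T$, the function $q-p^*$ changes by at most $\sigma$. The ends of any live edge are joined by a path of at most $n-1$ edges of $T$. Therefore $|c_q(a)-c_{p^*}(a)|\le(n-1)\sigma$ for both arcs $a$ of every live edge. It follows that every optimal circulation is $(n-1)\sigma$-optimal with respect to $q$. ∎

## 4 High-Level Description of the Algorithm

The algorithm appears in Figure 1. We call one execution of steps 1–5 a *stage*. The only information passed from one stage to the next is which edges have been fixed, and at what values.

> **Procedure** *Forest-Min-Cost*$(V,E,l,u,c)$. Repeat the following steps.
>
> 1. Put the live edges in uniformly random order, and let $T$ be the spanning forest chosen greedily in this order. Let $q$ be a forest price function for $T$.
> 2. Compute $\theta=\epsilon(q)$ and a circulation $g$ that is $\theta$-optimal with respect to $q$. If $\theta=0$, **return** $g$.
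> 3. Fix every live edge $e$ with $|c_q(e)|>n\theta$ at $g(e)$.
> 4. Let $\gamma=\theta/(2n^3)$. Put $\hat c(e)=\lfloor c_q(e)/\gamma\rfloor$ on the live edges and $\hat c(e)=0$ on the others. Compute an optimal circulation $f$ and an optimal price function $\pi$ for the costs $\hat c$.
> 5. Let $A$ be the set of arcs $a$ of $G_f$ with $\hat c_\pi(a)\le n$. Fix at $f(e)$ every live edge $e$ that has no arc on a directed cycle of $A$.

*Figure 1: The minimum-cost flow algorithm.*

Step 3 ensures that $|\hat c(e)|\le2n^4$. The rounding in step 4 can therefore be done by binary search, using only additions and comparisons. The rounded problem can be solved with $O(\log n)$ calls to the *Refine* subroutine of [9], followed by a shortest path computation for the prices. Step 5 requires only the strongly connected components of $A$.

Put $p=q+\gamma\pi$. For both arcs $a$ of an edge that is live in step 4,
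$$|c_p(a)-\gamma\,\hat c_\pi(a)|<\gamma. \tag{1}$$
In particular, $f$ is $\gamma$-optimal with respect to $p$ in the network produced by step 3.

**Lemma 4.1** *Steps 3 and 5 do not change the set of optimal circulations. A circulation returned in step 2 is optimal for the input network.*

*Proof:* For the first claim, it suffices to show that an edge is fixed only at a value that it takes in every optimal circulation $f^*$.

If $f^*(e)\ne g(e)$, then Lemma 3.2(a) gives $|c_q(e)|\le n\theta$, so step 3 does not fix $e$.

If $f^*(e)\ne f(e)$, then an arc of $e$ lies on a cycle of $G_f$ whose arcs satisfy $c_p(a)\le(n-1)\gamma$. By (1), this cycle lies in $A$, so step 5 does not fix $e$.

The second claim follows from the first and Theorem 3.1. ∎

The next lemma describes the progress made by a stage in terms of optimal prices, which the algorithm does not know.

**Lemma 4.2** *Consider a stage that does not return. Let $p^*$ be any optimal price function for the network at the start of the stage, and let $\sigma=\max_{e\in T}|c_{p^*}(e)|$. Then every edge $e$ that is live at the end of the stage satisfies $|c_{p^*}(e)|<\sigma$.*

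*Proof:* Since $\theta>0$, there is a live edge, so $T$ is nonempty. By Lemma 3.4,
$$2n^2\gamma=\theta/n<\sigma.$$
Step 3 preserves the optimal circulations and only removes residual arcs. Thus $p^*$ is still optimal after that step.

Suppose that $e$ survives step 5. Then an arc $a$ of $e$ lies on a simple cycle $Z$ of $A$. By (1), every arc of $Z$ has $c_p<(n+1)\gamma$, so $c(Z)<n(n+1)\gamma$. By Lemma 3.2(b), every arc of $Z$ has $c_{p^*}\ge-n\gamma$. Consequently
$$-n\gamma\le c_{p^*}(a)<n(n+1)\gamma+(n-1)n\gamma=2n^2\gamma,$$
and $|c_{p^*}(e)|<\sigma$. ∎

Every stage but the last therefore fixes an edge of $T$, and the algorithm always terminates.

## 5 Analysis of the Number of Stages

In this section we show that the number of stages is nearly linear in $n$, however many edges there are.

Give the edges independent weights $w(e)$, exponentially distributed with mean one. For $L\subseteq E$, let $T(L)$ be the maximum-weight spanning forest of $L$, which is unique with probability one. Sorting by weight produces a uniformly random order. Hence, if $L$ is the set of live edges, $T(L)$ has the same distribution as the forest in step 1. Define the potential
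$$\Phi(L)=\mathbf E\,[\,w(T(L))\,].$$
It is nonnegative, and it does not increase when edges are removed from $L$.

**Lemma 5.1** $\Phi(E)\le n\,(1+\ln(1+m/n))$.

*Proof:* For any $t\ge0$, a forest has weight at most $nt+\sum_{e\in E}\max(w(e)-t,0)$. The expectation of this bound is $nt+m\exp(-t)$. Take $t=\ln(1+m/n)$. ∎

**Lemma 5.2** *For $e\in L$, we have $\Phi(L)-\Phi(L-e)=\Pr[e\in T(L)]$.*

*Proof:* Condition on the weights of the other edges. Let $\alpha$ be the largest weight of a forest in $L-e$. Let $\beta$ be the largest weight of a forest $F\subseteq L-e$ such that $F+e$ is also a forest. Put $t=\alpha-\beta\ge0$. Then
$$w(T(L))-w(T(L-e))=\max(w(e)-t,0).$$
With probability one, $e\in T(L)$ exactly when $w(e)>t$. Both $\mathbf E\max(w(e)-t,0)$ and $\Pr[w(e)>t]$ equal $\exp(-t)$. ∎

**Lemma 5.3** *Conditioned on all earlier stages, with probability at least $1/2$ a stage either returns or decreases the potential of the live set by at least $1/2$.*

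*Proof:* If there are no live edges, the stage returns. Otherwise, choose an optimal price function $p^*$ before the forest is drawn. Number the live edges $e_1,\dots,e_k$ in nonincreasing order of $|c_{p^*}|$. Put
$$L_i=\{e_i,\dots,e_k\},\qquad d_i=\Phi(L_i)-\Phi(L_{i+1}),$$
where $L_{k+1}=\emptyset$.

Let $J$ be the least index of an edge of $T=T(L_1)$. If $J=i$, then $T\subseteq L_i$, so $T=T(L_i)$ and $e_i\in T(L_i)$. By Lemma 5.2,
$$\Pr[J=i]\le d_i.$$
Let $h\ge0$ be the largest index with $d_1+\dots+d_h<1/2$. Then $\Pr[J\le h]<1/2$.

Suppose that $J>h$ and that the stage does not return. In Lemma 4.2 we have $\sigma=|c_{p^*}(e_J)|$, so the new live set is contained in $L_{J+1}$. The potential therefore falls by at least $d_1+\dots+d_J\ge1/2$. ∎

**Theorem 5.4** *On any feasible network with real costs and bounds, Forest-Min-Cost returns an optimal circulation. The expected number of stages is $O(n\log(2+m/n))$. For every $s\ge1$, the number of stages is $O(n\log(2+m/n)+s)$ with probability at least $1-2^{-s}$.*

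*Proof:* Correctness follows from Lemma 4.1. By Lemma 5.1, the event described in Lemma 5.3 can occur at most $2n(1+\ln(1+m/n))+1$ times. The number of stages is therefore stochastically dominated by the number of fair coin tosses needed to obtain that many heads. The tail bound follows from the Chernoff bound. ∎

**Corollary 5.5** *A minimum-cost circulation problem with arbitrary real data can be solved with an expected $O(n\log n\log(2+m/n))$ calls to Refine, together with an expected $\tilde O(n)$ maximum flow, shortest path, and near-linear-time graph computations.*

*Proof:* Combine Theorem 5.4 with Lemma 3.3 and the discussion following Figure 1. ∎

## 6 Parallel Implementation

In this section we assume that the bounds are integers of absolute value $m^{O(1)}$. The costs remain arbitrary real numbers. We use the following published results, whose randomized algorithms succeed with high probability.

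1. A minimum-cost flow with polynomially bounded integer costs and capacities can be found in polylogarithmic time and polynomial work, by reduction to weighted matching [15, 17, 19].
2. On a simple graph, the same problem can be solved in $\tilde O(\sqrt n)$ time and $\tilde O(m+n^{3/2})$ work [2].
3. On a simple graph, single-source shortest paths with polynomially bounded, possibly negative, integer lengths can be found in $n^{1/2+o(1)}$ time and $m^{1+o(1)}$ work [1]. So can strongly connected components [11, 21].

**Theorem 6.1** *Suppose that the costs are real and the bounds are integers of absolute value $m^{O(1)}$. With high probability, an optimal circulation can be found*

*(a) in $\tilde O(n)$ parallel time and polynomial work;*

*(b) if the graph is simple, in $n^{3/2+o(1)}$ parallel time and $(nm+n^{5/2})\,n^{o(1)}$ work.*

*Proof:* An edge is only ever fixed at one of its bounds. In step 3 this follows from $\theta$-optimality. In step 5, an edge strictly between its bounds has $\hat c_\pi(e)=0$, so its two arcs form a cycle of $A$ and it is not fixed. Thus all bounds remain small integers. The flow problems in steps 2 and 4 consequently have polynomially bounded integer data.

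The forest, its prices, the sorting, and the rounding take polylogarithmic time and $\tilde O(m)$ work by standard methods. What remains in a stage is $O(\log m)$ flow problems, one integer shortest path computation for $\pi$, and one computation of strongly connected components.

For (a), use result 1 for the flows and repeated matrix squaring for the other two tasks. For (b), use results 2 and 3. In both cases Theorem 5.4 bounds the number of stages. ∎

The assignment problem is a circulation problem with integer capacities at most $n$. Part (b) therefore gives the bound for it stated in the introduction.

## 7 Large Capacities

In this section we combine the algorithm with capacity scaling. We assume that $l=0$ and $u>0$. Write
$$u_\delta(e)=\delta\lfloor u(e)/\delta\rfloor,$$
and put $u_\infty=0$. We need the following standard proximity lemma.

**Lemma 7.1** *Let $g$ be optimal for capacities $u'$, and suppose that $u'\le u''\le u'+\delta$. Then some circulation that is optimal for $u''$ differs from $g$ by at most $m\delta$ on every edge.*

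*Proof:* Among the optimal circulations for $u''$, choose $g''$ closest to $g$ in the $\ell_1$ norm. Decompose $g''-g$ into cycles. Every cycle has negative cost, since otherwise we could remove it and obtain a closer optimum.

Because $g$ is optimal for $u'$, none of these cycles is residual for $g$ under $u'$. Each therefore traverses forward an edge with $g(e)=u'(e)$. The cycles traversing such an edge carry at most $\delta$ units in total. Hence all the cycles together carry at most $m\delta$ units. ∎

Suppose in addition that $g$, $u'$, and $u''$ are multiples of $\delta$. Restrict the flow to lie within $m\delta$ of $g$, subtract $g$, and divide by $\delta$. The resulting problem has integer bounds of absolute value at most $m$, so Theorem 6.1 applies. Since the flow subroutines return integral flows, we obtain an optimum for $u''$ that is a multiple of $\delta$ and lies within $m\delta$ of $g$. We call this operation a *scaling step*.

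**Theorem 7.2** *For real costs and integer capacities at most $U$, an optimal circulation can be found with high probability within $O(\log U)$ times the bounds of Theorem 6.1. In particular, $\tilde O(n\log U)$ parallel time and work polynomial in $m$ and $\log U$ suffice.*

*Proof:* Start with $g=0$. For $\delta=2^{\lfloor\log_2U\rfloor},\dots,2,1$, apply a scaling step from $u_{2\delta}$ to $u_\delta$. ∎

*Remark:* Integer lower bounds and supplies reduce to this case. We shift the flows, add a source and a sink, and add a return edge of sufficiently negative cost. This multiplies $U$ by $O(m)$.

We now allow arbitrary real capacities, with no bound on the ratio between the largest and the smallest. The idea is to freeze the price difference across an edge once the scale is far below its capacity.

Let $0<\eta\le1$ and $B=m(m+1)/\eta$. Let $S$ be a spanning forest of maximum total capacity. The procedure in Figure 2 maintains a partition of the vertices into *clusters*. An edge is *open* if its ends lie in different clusters. We call one execution of steps 1–3 a *phase*.

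> **Procedure** *Scale-and-Freeze*$(V,E,u,c,\eta)$.
>
> Start with singleton clusters, $g=0$, $p=0$, and $\delta=\infty$. While an open edge exists, do the following.
>
> 1. Set $\delta\leftarrow\min(\delta/2,\ \max\{u(e):e\text{ is open}\})$.
> 2. Let $H$ consist of the open edges, with the clusters contracted, capacities $u_\delta$, and costs $c_p$. Make $g$ optimal in $H$ by a scaling step. Compute optimal prices for $H$, and add the price of each cluster to $p(v)$ for all its vertices $v$.
> 3. Let the new clusters be the components of $\{e\in S:u(e)\ge B\delta\}$. For every edge $e$ that has just ceased to be open and has $c_p(e)<0$, set $g(e)\leftarrow u(e)$.
>
> Finally, obtain $f$ by changing $g$ on $S$ so that flow is conserved at every vertex. **Return** $f$ and $p$.

*Figure 2: The algorithm for arbitrary capacities.*

**Theorem 7.3** *Let the costs and the positive capacities be arbitrary real numbers, and let $l=0$. With high probability, Scale-and-Freeze runs in $\tilde O(n\log(2/\eta))$ parallel time, with work polynomial in $m$ and $\log(2/\eta)$, and its output has the following property. There is a vector $d$ with at most $n-1$ nonzero entries and $|d(e)|\le\eta\,u(e)$ for every edge $e$, such that $f$ is an optimal circulation for the original costs and the bounds*
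$$d(e)\le f(e)\le u(e)+d(e).$$

*Proof:* We first check that the scaling steps apply. The invariant between phases is that $g$, restricted to the open edges, is a circulation of the contracted network with capacities $u_\delta$, is $0$-optimal with respect to $p$, and is a multiple of $\delta$. Step 2 establishes this invariant, and merging clusters preserves it.

Suppose that step 1 changes $\delta$ to $\delta'$. If $\delta'=\delta/2$, then $u_\delta\le u_{\delta'}\le u_\delta+\delta'$. Otherwise every open edge has capacity at most $\delta'<\delta$. On these edges $g=u_\delta=0$ and $u_{\delta'}\le\delta'$. The scaling step applies in both cases.

Next we bound the error. Once an edge ceases to be open, its reduced cost never changes. By the invariant and step 3, the final $g$ satisfies $0\le g\le u$ and
$$c_p(e)>0\Rightarrow g(e)=0,\qquad c_p(e)<0\Rightarrow g(e)=u(e). \tag{2}$$
Put $d=f-g$, which is supported on $S$. By (2), $f$ is $0$-optimal with respect to $p$ for the shifted bounds, and hence optimal for them.

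Fix $t\in S$. Deleting $t$ splits one tree of $S$ in two; let $X$ be the vertex set of one part. Since $t$ is the only edge of $S$ leaving or entering $X$, the value $|d(t)|$ is the absolute net flow of the final $g$ out of $X$.

Let $\delta_t$ be the scale in the first phase with $u(t)\ge B\delta$. At the end of step 2 of that phase, $X$ is a union of clusters, so the net flow out of $X$ is zero. Later scaling steps change the flow on an edge by at most $m(\delta_t/2+\delta_t/4+\cdots)=m\delta_t$. Step 3 changes it at most once, by less than $\delta_t$. Therefore
$$|d(t)|\le m(m+1)\delta_t\le m(m+1)\,u(t)/B=\eta\,u(t).$$

Finally we bound the time. In a given phase, let $r$ be the number of open edges of $S$ with capacity at least $\delta$. A live edge of $H$ has capacity at least $\delta$, and so does every edge on the path in $S$ between its ends. Thus at most $2r$ clusters meet live edges of $H$. Step 1 ensures that $H$ has a live edge, so $r\ge1$.

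After discarding the other clusters, the scaling step takes $\tilde O(r)$ time by Theorem 6.1(a). The prices take $\tilde O(r)$ time by the Bellman–Ford method. The rounded capacities can be updated with one comparison per edge, and the remaining operations take polylogarithmic time.

An edge of $S$ contributes to $r$ in at most $\lceil\log_2B\rceil+1$ phases, since $\delta$ at least halves in every phase. The sum of $r$ over all phases is therefore $O(n\log B)$. ∎

## 8 A Lower Bound

In this section we show that the dependence on $n$ in Theorem 5.4 is best possible up to logarithmic factors.

A *$P$-query algorithm* knows the graph and the bounds, and it learns about the costs in rounds. In each round it asks for the signs of at most $P$ affine functions of the cost vector. Between rounds it may compute without restriction. At the end it outputs a circulation.

*Forest-Min-Cost* is such an algorithm, with one round per stage and $P=O(m^2n^4)$. Once $T$ is chosen, each $c_q(e)$ is a linear function of the costs. The rest of the stage is determined by the signs of
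$$2n^3c_q(e)-j\,c_q(e'),$$
for all live edges $e,e'$ and all integers $j$ with $|j|\le2n^4$.

We use a sparse version of Zadeh's networks [23]; see also [3, 5]. We include the construction for completeness.

**Lemma 8.1** *For every $k\ge0$ there is a network with $2k+2$ vertices, $4k+1$ edges, and terminals $s,t$ with the following property. The least cost $F_k(x)$ of an $s$–$t$ flow of value $x$ is defined on $[0,2^k]$. It is linear between consecutive integers, and its $2^k$ slopes are strictly increasing.*

*Proof:* For $k=0$, take one edge of capacity one and cost zero.

Given the network for $k$, put $K=2^k$. Let $a_1<\dots<a_K$ be its slopes, and choose $M>a_K$. Add new terminals $s',t'$ and four edges of capacity $K$. The edges $(s',s)$ and $(t,t')$ have cost zero. The edges $(s',t)$ and $(s,t')$ have cost $M$.

Suppose that $x$ units go from $s'$ to $t'$ and that $y$ units pass through the old network. The two edges of cost $M$ carry $x-y$ units in total, and the other two new edges carry $x+y$. Hence $y\le\min(x,2K-x)$. Every such $y\ge0$ is attained by splitting these totals equally.

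For a given $y$, the least cost is $M(x-y)+F_k(y)$. This decreases with $y$, so the optimum has $y=\min(x,2K-x)$. The new slopes are
$$a_1<\dots<a_K<2M-a_K<\dots<2M-a_1.\qquad∎$$

**Theorem 8.2** *For every even $n$ there is a network with $n$ vertices and $O(n)$ edges on which any randomized $P$-query algorithm needs $\Omega(n/\log(2P+1))$ rounds in the worst case, if it finds an optimal circulation with probability at least $1/2$ for every cost vector.*

*Proof:* Take the network of Lemma 8.1 with $n=2k+2$. Add an edge $(t,s)$ of capacity $2^k$ and cost $-\lambda$. For each integer $x\in[0,2^k]$, choose a value of $\lambda$ for which $x$ is the unique minimizer of $F_k(x)-\lambda x$. These $2^k+1$ instances require pairwise different outputs.

By averaging, we can fix the random choices of the algorithm so that it succeeds on at least half of these instances. The values of $\lambda$ consistent with any sequence of answers form an interval, and one round divides an interval into at most $2P+1$ parts. If the algorithm uses $R$ rounds, then $(2P+1)^R\ge2^{k-1}$. ∎

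## 9 Remarks

The number of stages depends only logarithmically on $m$. Thus Theorems 5.4 and 6.1(a) also apply to convex piecewise-linear costs, with each linear piece represented by a parallel edge.

The algorithms have simple sequential implementations. A recent algorithm [24] finds an optimal flow and optimal prices for polynomially bounded integer data in $\tilde O(m)$ expected time. With it, the algorithms of Theorems 7.2 and 7.3 use $\tilde O(nm\log U)$ and $\tilde O(nm\log(2/\eta))$ expected operations. For polynomially bounded $U$ or $1/\eta$, this is the bound asked for in [9]. It does not answer that question for exact solutions with arbitrary capacities.

The main problem we leave open is whether an exact solution can be found in $\tilde O(n)$ parallel time for arbitrary costs and capacities. Theorem 5.4 holds in that generality, but each stage then contains maximum flow problems with unrestricted capacities. Their running time would have to be shared among the stages.

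The networks of Section 8 have exponentially large capacities. The lower bound therefore does not rule out sublinear parallel time for real costs and unit capacities.

## References

[1] V. Ashvinkumar, A. Bernstein, N. Cao, C. Grunau, B. Haeupler, Y. Jiang, D. Nanongkai, and H.-H. Su. Parallel, distributed, and quantum exact single-source shortest paths with negative edge weights. In *Proc. ESA*, 2024.

[2] J. van den Brand, H. Gholizadeh, Y. Jiang, and T. de Vos. Parallel minimum cost flow in near-linear work and square root depth for dense instances. In *Proc. SPAA*, 2025. arXiv:2503.13274.

[3] P. J. Carstensen. Complexity of some parametric integer and network programming problems. *Math. Programming*, 26:64–75, 1983.

[4] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42:488–499, 1995.

[5] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. In *Proc. SODA*, 2015.

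[6] J. Edmonds and R. M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. *J. ACM*, 19:248–264, 1972.

[7] L. R. Ford, Jr. and D. R. Fulkerson. *Flows in Networks.* Princeton University Press, 1962.

[8] Z. Galil and É. Tardos. An $O(n^2(m+n\log n)\log n)$ min-cost flow algorithm. *J. ACM*, 35:374–386, 1988.

[9] A. V. Goldberg and R. E. Tarjan. *Solving Minimum-Cost Flow Problems by Successive Approximation.* Technical Report CS-TR-081-87, Princeton University, 1987.

[10] A. V. Goldberg and R. E. Tarjan. Finding minimum-cost circulations by successive approximation. *Math. Oper. Res.*, 15:430–466, 1990.

[11] A. Jambulapati, Y. P. Liu, and A. Sidford. Parallel reachability in almost linear work and square root depth. In *Proc. FOCS*, 2019.

[12] A. Karczmarz, W. Nadara, and M. Sokołowski. Strongly polynomial parallel work-depth tradeoffs for directed SSSP. arXiv:2510.19780, 2025.

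[13] A. Karczmarz and P. Pilarski. Strongly polynomial parallel maximum flow revisited. arXiv:2608.12171, 2026.

[14] D. R. Karger, P. N. Klein, and R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM*, 42:321–328, 1995.

[15] R. M. Karp, E. Upfal, and A. Wigderson. Constructing a perfect matching is in random NC. *Combinatorica*, 6:35–48, 1986.

[16] K. Mulmuley. Lower bounds in a parallel model without bit operations. *SIAM J. Comput.*, 28:1460–1509, 1999.

[17] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

[18] J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Oper. Res.*, 41:338–350, 1993.

[19] J. B. Orlin and C. Stein. Parallel algorithms for the assignment and minimum-cost flow problems. *Oper. Res. Letters*, 14:181–186, 1993.

[20] T. Radzik and A. V. Goldberg. Tight bounds on the number of minimum-mean cycle cancellations and related results. *Algorithmica*, 11:226–242, 1994.

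[21] W. Schudy. Finding strongly connected components in parallel using $O(\log^2n)$ reachability queries. In *Proc. SPAA*, 2008.

[22] É. Tardos. A strongly polynomial minimum cost circulation algorithm. *Combinatorica*, 5:247–255, 1985.

[23] N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Math. Programming*, 5:255–266, 1973.

[24] Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.
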